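\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\Rall}{R^{\rm all}_n}
\newcommand{\Var}{\operatorname{Var}}
\def\rmd{\mathrm{d}}

\begin{document}

\begin{center}
{\Large\textbf{Using Pile-up Against Known Measurement Errors:\\[3pt]
Minimax Rates for Mixtures of Exponentials\\[3pt] under Chosen Intensities}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In single-photon counting, a laser pulse yields a Poisson number of noisy lifetimes and only the smallest is recorded. We show that this pile-up effect can be turned against the noise. The target density is a mixture of exponentials bounded by a known constant, the noise law is known, and the intensities of the $n$ pulses may be chosen up to a cap $\bmu$. For every noise law whose Laplace transform is finite on the positive half-line, a large enough cap gives a mean integrated squared error of order at most $n^{-1/2}\log n$. For Gaussian noise the exponent $1/2$ is optimal and is reached with exponentially large intensities, whereas polynomial intensities give exactly $(\log n)^{-5/2}$. For regular noise whose distribution function starts like $x^\gamma$, the minimax rate is $(n\bmu)^{-1/(\gamma+1)}$ as long as $\bmu\le n^{\gamma-\varepsilon}$, the same as for a detector that records every photon. Without a cap, we compute the minimax exponent for generalized gamma convolutions satisfying a growth condition. It takes every value in $[1/2,1]$.
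\end{abstract}

\section{Introduction}

We study the estimation of a lifetime density from data affected by both measurement errors and pile-up. These are usually treated as two defects, each of which needs a correction. Our purpose is to show that the second is a remedy for the first, and to determine how much it can achieve.

The model comes from time-correlated single-photon counting \citep{OCP}. A laser pulse excites a sample, and a Poisson number of photons reach the detector. Each arrival time is a fluorescence lifetime plus an instrumental delay, and only the earliest arrival is recorded. The mean number of photons, called the intensity, is set by the experimenter. The lifetime density is typically a mixture of exponentials, with one rate for each state or environment of the molecules.

\citet{CR} constructed adaptive deconvolution estimators for this model at a fixed intensity. Their motivation was the finding of \citet{RRS}, based on parametric information bounds, that the instrument should be run with substantial pile-up. However, their rates are those of ordinary deconvolution \citep{Fan}, and the intensity enters only through the constants. Their work therefore leaves open what a high intensity can bring to the nonparametric problem.

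We answer this question for bounded mixtures of exponentials, with known noise and intensities that may vary between pulses up to a cap $\bmu$. The risk is the mean integrated squared error (MISE) after $n$ pulses.
\begin{enumerate}
\item For every noise law with a finite Laplace transform on $(0,\infty)$, and a cap that is large enough for that law, the risk is at most $Cn^{-1/2}\log n$. The constant does not depend on the noise. No lower bound on the Fourier transform of the noise is needed.
\item For regular noise with onset $F_\eta(x)\sim ax^\gamma$, the minimax rate is $(n\bmu)^{-1/(\gamma+1)}$ if $\bmu\le n^{\gamma-\varepsilon}$, and $n^{-1+o(1)}$ if $\bmu\ge n^\gamma$. In the first range, recording all photons would not improve the rate. A constant intensity cannot do better than $n^{-1/(\gamma+1)-o(1)}$.
\item For Gaussian noise the minimax rate is $(\log n)^{-2}(\log(n\bmu))^{-1/2}$ if $\log\bmu\le n^{1-\varepsilon}$. It is $n^{-1/2}$ up to logarithms if $\log\bmu\ge n$.
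\item Without a cap, the minimax exponent solves an explicit equation for a family of noise laws that contains the gamma, log-normal and inverse Gaussian laws.
\end{enumerate}
The upper bounds use schedules drawn before the experiment. Apart from the statement on constant intensities, the lower bounds hold for all sequential choices of intensities.

The reason for the gain is that a mixture of exponentials is analytic except at the origin, so the difficulty of deconvolution is concentrated there. A bright pulse samples the far left tail of the arrival times, which is where the origin can be seen. More precisely, we show that pile-up gives access to the Laplace transform of the lifetime at any positive argument, with a variance that does not depend on the noise when there is no cap.

That the first of many photons gives sharp timing is an old observation in scintillation counting \citep{PS}. Optimal attenuation in range imaging is studied by \citet{Gupta}, and efficiency bounds and optimal gating under dead time by \citet{JJa,JJb}. For mixtures of exponentials without noise we refer to \citet{Jewell}, and for deconvolution on the half-line in a regression setting to \citet{APR}. Power laws for the deterministic extrapolation of completely monotone functions are obtained by \citet{BG}. We are not aware of earlier work in which the choice of intensities changes the rate of deconvolution. The classical devices that we borrow are credited where they are used.

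Section \ref{sec:est} presents the model, the estimator and the risk bound for general noise. Section \ref{sec:rates} gives the minimax rates. Section \ref{sec:num} compares them and states the limits of the results. The proofs are collected in Section \ref{sec:proofs}.

\section{Estimator for the Pile-up Model with Chosen Intensities}\label{sec:est}

\subsection{The model}

Pulse $i\in\{1,\dots,n\}$ is fired with an intensity $\mu_i$ and produces $N_i\sim{\rm Poisson}(\mu_i)$ photons. We observe $\mu_i$ and
$$Z_i=\min\{Y_{i1}+\eta_{i1},\dots,Y_{iN_i}+\eta_{iN_i}\},$$
with $Z_i=\infty$ if $N_i=0$. The lifetimes $Y_{ij}$ have density $f$, the errors $\eta_{ij}$ have a known distribution function $F_\eta$, and all are independent. If $F_X$ is the distribution function of $X=Y+\eta$, then
\begin{equation}\label{model}
\PP(Z_i>x\mid\mu_i)=e^{-\mu_iF_X(x)}.
\end{equation}
The intensities are finite and at most $\bmu\in[1,\infty]$. Each may depend on earlier observations and on external randomization.

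The target belongs to the class $\F$ of densities
$$f(t)=\int_{(0,\infty)}\theta e^{-\theta t}\,\Pi_f(\rmd\theta),\quad t\ge0,\qquad\text{with}\quad f(0)=\int\theta\,\Pi_f(\rmd\theta)\le1,$$
where $\Pi_f$ is a probability measure. Any other known bound on $f(0)$ reduces to this one by a change of time unit. The rates $\theta$ may be arbitrarily large or small. The class contains the exponential and Pareto examples of \citet{CR}. With $\|\cdot\|$ the $L^2$ norm, the minimax risk is
$$R_n(\bmu)=\inf_{\text{intensities}}\ \inf_{\hat f}\ \sup_{f\in\F}\ \E\|\hat f-f\|^2.$$
We write $\Rall(\bmu)$ for the same quantity when all arrival times of every pulse are observed. Clearly $\Rall(\bmu)\le R_n(\bmu)$.

Throughout we assume that
\begin{equation}\label{H}
\phi(s)=\E e^{-s\eta}<\infty\quad\text{for all }s>0.
\end{equation}
This holds for all nonnegative errors and for Gaussian errors. Define
$$\rho(s)=\big(\phi(3s)/\phi(s)^3\big)^{1/2},\qquad M(u)=\max(u,1/u).$$
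The function $\rho$ is nondecreasing because $\log\phi$ is convex.

\subsection{Estimator of the Laplace transform}

The Laplace transform of $f$ is
$$\ell(s)=\ell_f(s)=\int\frac{\theta\,\Pi_f(\rmd\theta)}{\theta+s}.$$
By Fubini's theorem,
\begin{equation}\label{lap}
\ell(s)=\frac s{\phi(s)}\int e^{-sx}F_X(x)\,\rmd x\qquad\text{if }\Re s>0\text{ and }\phi(s)\ne0.
\end{equation}
For real $s$ the integrand is positive, so that a small \emph{relative} error on $F_X$ produces a small error on $\ell(s)$. By (\ref{model}), an intensity of order $1/F_X(x)$ provides such relative accuracy.

Let $F_0$ be the distribution function of $\eta+U$, where $U$ is uniform on $[0,1]$ and independent of $\eta$. Since $f\le1$, we have $F_X\le F_0$. Put
$$\ell_0(s)=\frac{1-e^{-s}}s\le\min(1,1/s),\qquad b(x)=F_0(x)+\sqrt{F_0(x)/\bmu}.$$
A \emph{probe at threshold $x$} is the following experiment. Draw $K$ with $\PP(K=k)=2^{-k}$, $k\ge1$, and fire $K$ pulses of intensity $\mu(x)=\min\{\bmu,1/(2F_0(x))\}$. Return
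$$\xi=\frac{2^K}{K\mu(x)}\ \mathbf 1\{\text{all $K$ recorded times are at most }x\}.$$
If $F_0(x)=0$, return $0$. This is the random truncation of a series, as in \citet{RG}, applied to the logarithm in (\ref{model}).

\begin{lem}\label{probe}
For every $f\in\F$, a probe at $x$ satisfies $\E\xi=F_X(x)$ and $\E\xi^2\le8b(x)^2$.
\end{lem}

Draw thresholds $x_1,\dots,x_m$ independently from a density $q$ that is positive wherever $F_0$ is, and run a probe at each. By (\ref{lap}) and Lemma \ref{probe},
\begin{equation}\label{ellhat}
\hat\ell(s)=\frac s{m\phi(s)}\sum_{j=1}^m\frac{e^{-sx_j}\xi_j}{q(x_j)}
\end{equation}
is unbiased for $\ell(s)$, and
\begin{equation}\label{var}
\E|\hat\ell(s)-\ell(s)|^2\le\frac{8|s|^2}{m|\phi(s)|^2}\int\frac{e^{-2x\Re s}\,b(x)^2}{q(x)}\,\rmd x.
\end{equation}

\begin{prop}\label{real}
Assume (\ref{H}), let $s>0$, and take $q(x)$ proportional to $e^{-sx}b(x)$. Then
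$$\Var\hat\ell(s)\le\frac8m\Big(\ell_0(s)+4\sqrt{\rho(s)\ell_0(s)/\bmu}\Big)^2.$$
\end{prop}
The noise enters only through $\rho(s)/\bmu$, and disappears when $\bmu=\infty$.

All our schedules use at most $n/4$ probes. The probability that they call for more than $n$ pulses is at most $\PP({\rm Bin}(n,1/2)<n/4)\le e^{-n/8}$. In that event, which is known in advance, we return the density $e^{-t}$. Squared distances in $\F$ are at most $2$, so this adds at most $2e^{-n/8}$ to the risk. From now on we argue as if every probe were completed.

\subsection{Estimator of the target density and risk bound}

Fix a cut-off $W\in[1,\sqrt n]$ and an integer $k\in[1,\log n]$, and let $k_0=\lceil\log n\rceil$. We build an estimate $\tilde\ell$ of $\ell$ on $(0,\infty)$. The value at each node below is estimated as in Proposition \ref{real}, with its own probes.
\begin{itemize}
\item Let $a$ run through those of the numbers $W,W/2,W/4,\dots$ that exceed $n^{-1/2}$. On $(a/2,a]$, let $\tilde\ell$ be the polynomial that interpolates the estimates at the $k_0$ Chebyshev nodes of the interval. Each node receives $\lfloor nM(a)^{-1/2}/(56k_0)\rfloor$ probes. Below the last interval set $\tilde\ell=0$.
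\item For $s>W$ let $\tilde\ell(s)=\sum_{j=1}^kc_j(s)\hat\ell(s_j)$, where $s_j=W(1+j/k)/2$ and the weights $c_j$ are given in (\ref{cj}). Each of these nodes receives $\lfloor n/(8k)\rfloor$ probes.
\end{itemize}
Since $\sum_aM(a)^{-1/2}<7$, at most $n/4$ probes are used.

For $\psi\in\F$ we have $\langle\psi,f\rangle=\int\theta\ell(\theta)\Pi_\psi(\rmd\theta)$. The least squares contrast used by \citet{CR} thus has the analogue
$$\gamma_n(\psi)=\|\psi\|^2-2\int\theta\,\tilde\ell(\theta)\,\Pi_\psi(\rmd\theta).$$
Let $\hat f$ minimize $\gamma_n$, up to $1/n$, over a countable $L^2$-dense subset of $\F$.

\begin{thm}\label{general}
There is a numerical constant $C$ such that, for every noise law satisfying (\ref{H}), all $n\ge3$, $\bmu\in[1,\infty]$, $W\in[1,\sqrt n]$ and all integers $k\in[1,\log n]$,
$$R_n(\bmu)\le C\left\{(\log n+e^{5k})\sqrt{\frac{1+\rho(W)/\bmu}n}+\frac1{Wk^2}\right\}.$$
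For $n$ larger than a numerical constant, the bound is attained by $\hat f$. In particular,
$$R_n(\bmu)\le C'\,\frac{\log n}{\sqrt n}\qquad\text{whenever }\bmu\ge\rho(\sqrt n),$$
where $C'$ is also numerical.
\end{thm}

\section{Rates of Convergence}\label{sec:rates}

In this section the constants may depend on the noise law and on $\varepsilon\in(0,1)$, but not on $n$ or $\bmu$, and $n$ is large enough.

\subsection{Noise with a power-law onset}

We first consider errors such that, for some $a,\gamma>0$,
\begin{equation}\label{onset}
\eta\ge0\quad\text{and}\quad F_\eta(x)\sim ax^\gamma\ \text{ as }x\downarrow0.
\end{equation}
The lower bounds also require that the noise has no sharper feature elsewhere. We ask for a density that is $\lceil\gamma\rceil$ times continuously differentiable on $(0,\infty)$ and satisfies, for some $\theta_0\in(0,1/2]$,
\begin{equation}\label{regular}
|f_\eta^{(j)}(x)|\le Cx^{\gamma-1-j}e^{-2\theta_0x},\qquad x>0,\quad0\le j\le\lceil\gamma\rceil.
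\end{equation}
Gamma laws satisfy both conditions. So do the two noise laws simulated by \citet{CR}: the exponential ($\gamma=1$) and the bi-exponential $2(e^{-x}-e^{-2x})$ ($\gamma=2$).

\begin{thm}\label{power}
Assume (\ref{onset}).
\begin{enumerate}
\item[(i)] For all $\bmu\in[1,\infty]$, $\ R_n(\bmu)\le C\{(n\bmu)^{-1/(\gamma+1)}+n^{-1+\varepsilon}\}$.
\item[(ii)] If (\ref{regular}) also holds, then $\Rall(\bmu)\ge c(n\bmu)^{-1/(\gamma+1)}$ and $R_n(\bmu)\ge c/n$. Consequently
$$R_n(\bmu)\asymp\Rall(\bmu)\asymp(n\bmu)^{-1/(\gamma+1)}\qquad\text{for }1\le\bmu\le n^{\gamma-\varepsilon},$$
and $R_n(\bmu)=n^{-1+o(1)}$ for $\bmu\ge n^\gamma$.
\item[(iii)] If (\ref{regular}) holds and all pulses have the same deterministic intensity, then the minimax risk is at least $cn^{-1/(\gamma+1)-\varepsilon}$, whatever that intensity is.
\end{enumerate}
\end{thm}

In the range $\bmu\le n^{\gamma-\varepsilon}$, at most $n$ recorded photons are thus worth as much, in order, as the $n\bmu$ photons available at full power. By (iii), a polynomial gain cannot be obtained by tuning a single intensity. Bright pulses resolve the fast components, and dim pulses are needed to see the slow ones.

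\subsection{Gaussian noise}

\begin{thm}\label{gauss}
Let $\eta\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.
\begin{enumerate}
\item[(i)] If $0\le\log\bmu\le n^{1-\varepsilon}$, then $\displaystyle R_n(\bmu)\asymp\frac1{(\log n)^2\sqrt{\log(n\bmu)}}$.
\item[(ii)] If $n\le\log\bmu\le\infty$, then $\ cn^{-1/2}(\log n)^{-4}\le R_n(\bmu)\le Cn^{-1/2}\log n$.
\item[(iii)] For finite $\bmu$, $\ \Rall(\bmu)\ge c(\log(n\bmu))^{-5/2}$.
\end{enumerate}
\end{thm}

By (ii), the exponent $1/2$ in Theorem \ref{general} cannot be improved. By (i) and (iii), both $R_n$ and $\Rall$ are of order $(\log n)^{-5/2}$ when $\bmu$ is at most polynomial in $n$.

\subsection{The range of exponents without a cap}

The two previous cases are the ends of a continuum. A nonnegative error is a generalized gamma convolution \citep{Bond} if, after removal of a known shift,
\begin{equation}\label{ggc}
\phi(s)=\exp\Big(-\int_{(0,\infty)}\log(1+s/a)\,T(\rmd a)\Big)
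\end{equation}
for a positive measure $T$, called the Thorin measure. Sums of independent exponential delays are of this form. Write $T(r)=T((0,r])$.

For $0<\kappa<\infty$ let $\omega_\kappa$ be the unique solution in $(0,\pi/2)$ of
\begin{equation}\label{omega}
\pi\kappa\log\frac1{\cos\omega}=\pi-\omega.
\end{equation}
Put $\omega_0=\pi/2$, $\omega_\infty=0$ and
$$\alpha(\kappa)=\frac{\pi}{2(\pi-\omega_\kappa)}.$$
The function $\alpha$ decreases continuously from $\alpha(0)=1$ to $\alpha(\infty)=1/2$.

\begin{thm}\label{spectrum}
Assume (\ref{ggc}) and that $T(r)/\log r\to\kappa\in[0,\infty]$ as $r\to\infty$. Then
$$R_n(\infty)=n^{-\alpha(\kappa)+o(1)}.$$
\end{thm}

Gamma laws have $\kappa=0$. Inverse Gaussian and positive stable laws have $\kappa=\infty$, since $T(r)$ grows like a power of $r$.

The log-normal law with $\Var(\log\eta)=\sigma^2$ has $\kappa=\sigma^{-2}$. Indeed, it satisfies (\ref{ggc}) by \citet{Thorin}, and Laplace's method gives $-\log\phi(e^u)\sim u^2/(2\sigma^2)$. The left side is convex in $u$, so the equivalence may be differentiated, which gives $\int r(a+r)^{-1}T(\rmd a)\sim\sigma^{-2}\log r$. Karamata's Tauberian theorem for Stieltjes transforms \citep[Section 1.7]{BGT} then yields $T(r)\sim\sigma^{-2}\log r$. Hence every exponent in $[1/2,1]$ occurs.

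\section{Comparison of the Rates and Scope of the Results}\label{sec:num}

Every density in $\F$ jumps at the origin, so a Fourier cut-off at frequency $m$ has a squared bias of order $1/m$. The second column below is the resulting optimum of the bound in Proposition 3.1 of \citet{CR}, whose estimator does not use the mixture structure. The other columns are minimax rates over $\F$.

\begin{center}
\begin{tabular}{lccc}
\hline
Noise&Fourier cut-off&Fixed cap&No cap\\\hline
Exponential&$n^{-1/4}$&$n^{-1/2}$&$n^{-1+o(1)}$\\
Bi-exponential&$n^{-1/6}$&$n^{-1/3}$&$n^{-1+o(1)}$\\
Gaussian&$(\log n)^{-1/2}$&$(\log n)^{-5/2}$&$n^{-1/2+o(1)}$\\\hline
\end{tabular}
\end{center}

For log-normal noise, (\ref{omega}) gives the exponents $0.745$ for $\sigma=1$ and $0.621$ for $\sigma=1/2$, to three decimals.

The results concern the model (\ref{model}) as it stands. The noise law must be known, including its left tail. There are no dark counts and no error added after the minimum is taken. Unbounded densities, such as the Weibull example of \citet{CR}, are not covered. Under a power-law onset the gain is polynomial in the cap, whereas for Gaussian noise polynomial rates require intensities far beyond any instrument. We have not carried out a simulation study.

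\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma \ref{probe} and Proposition \ref{real}}

Write $\mu=\mu(x)$ and $u=1-e^{-\mu F_X(x)}$, so that $u\le\mu F_0(x)\le1/2$. Then
$$\E\xi=\frac1\mu\sum_{k\ge1}\frac{u^k}k=F_X(x),\qquad\E\xi^2=\frac1{\mu^2}\sum_{k\ge1}\frac{(2u)^k}{k^2}\le\frac{4F_0(x)}\mu.$$
Since $1/\mu\le2F_0(x)+1/\bmu$, the lemma follows.

With the density $q$ of the proposition, the bound (\ref{var}) equals
$$\frac8m\Big(\frac s{\phi(s)}\int e^{-sx}b(x)\,\rmd x\Big)^2.$$
The term $F_0$ of $b$ contributes $\ell_0(s)$ inside the bracket. For the other term we use Markov's inequality
\begin{equation}\label{chernoff}
F_0(x)\le e^{tx}\phi(t)\ell_0(t),\qquad t>0,
\end{equation}
with $t=s$ and $t=3s$. It gives
$$e^{-sx}\sqrt{F_0(x)}\le\sqrt{\ell_0(s)}\,\min\big\{\phi(s)^{1/2}e^{-sx/2},\ \phi(3s)^{1/2}e^{sx/2}\big\}.$$
The integral of the minimum is $4(\phi(s)\phi(3s))^{1/4}/s=4\phi(s)\sqrt{\rho(s)}/s$, which proves the proposition. $\Box$

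\subsection{Proof of Theorem \ref{general}}

For bounded $n$ the claim is trivial, so we assume that every node receives at least one probe. Let
$$v=\frac{1+\rho(W)/\bmu}n,\qquad D=\sup_{\theta>0}\ \min(\theta,1)\,|\tilde\ell(\theta)-\ell(\theta)|.$$
For $\psi\in\F$,
$$\gamma_n(\psi)=\|\psi-f\|^2-\|f\|^2-2\int\theta(\tilde\ell-\ell)\,\rmd\Pi_\psi.$$
The last integral is bounded in modulus by $D\int\max(\theta,1)\,\rmd\Pi_\psi\le2D$. Comparing $\hat f$ with elements of the dense subset that tend to $f$, we obtain
\begin{equation}\label{basic}
\|\hat f-f\|^2\le1/n+8D.
\end{equation}
We bound the contributions of three ranges of $\theta$ to $D$. Below the last interval the contribution is at most $n^{-1/2}$, because $0\le\ell\le1$.

\medskip\noindent\emph{Interpolation.} The Bernstein ellipse with parameter $5$ around $[a/2,a]$ lies in the right half-plane, where $|\ell|\le1$. The Chebyshev coefficients of $\ell$ are therefore bounded by $2\cdot5^{-j}$, and interpolation of the exact values has an error of at most $5^{1-k_0}\le5/n$ \citep[Chapter 8]{Tref}. The Lagrange polynomials $l_i$ at the zeros of the Chebyshev polynomial satisfy $\sum_il_i^2\le2$, by discrete orthogonality.

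By Proposition \ref{real}, each node of this interval has variance at most $Ck_0vM(a)^{1/2}\min(1,1/a)$. The Cauchy--Schwarz inequality yields
$$\E\sup_{a/2<\theta\le a}\min(\theta,1)|\tilde\ell(\theta)-\ell(\theta)|\le5/n+Ck_0\sqrt v\,M(a)^{-1/4}.$$
There are $O(\log n)$ intervals, and the sum over them is at most $C\sqrt v\log n$.

\medskip\noindent\emph{Extrapolation.} We use the Chebyshev--Markov rational function $P/Q$ \citep{BE}, where
$$Q(\theta)=\prod_{j=1}^k(\theta+s_j),\qquad P(\theta)=\frac12\prod_{j=1}^k(\sqrt\theta+i\sqrt{s_j})^2+\frac12\prod_{j=1}^k(\sqrt\theta-i\sqrt{s_j})^2.$$
The function $P$ is a polynomial of degree $k$ in $\theta$, and $|P|\le Q$ on $[0,\infty)$. For $s>0$,
$$|P(-s)|=\frac12\prod_j(\sqrt s+\sqrt{s_j})^2+\frac12\prod_j(\sqrt s-\sqrt{s_j})^2.$$
For $s>W$, the partial fraction expansion of $P(\theta)/((\theta+s)Q(\theta))$ gives
\begin{equation}\label{cj}
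\begin{gathered}
\frac1{\theta+s}=\sum_{j=1}^k\frac{c_j(s)}{\theta+s_j}+\frac{Q(-s)}{P(-s)}\,\frac{P(\theta)}{(\theta+s)Q(\theta)},\\
c_j(s)=-\frac{Q(-s)P(-s_j)}{P(-s)(s-s_j)Q'(-s_j)}.
\end{gathered}
\end{equation}
For $\theta\ge0$ the remainder is bounded in modulus by
$$\frac2s\prod_j\frac{\sqrt s-\sqrt{s_j}}{\sqrt s+\sqrt{s_j}}\le\frac2s\,e^{-k\sqrt{2W/s}}\le\frac1{Wk^2},$$
where we used $u^2e^{-u}\le1$. Moreover $|Q(-s)/(P(-s)(s-s_j))|\le2(\sqrt s+\sqrt{s_j})^{-2}\le1/(2s_j)$, so that
$$|c_j(s)|\le\prod_{i\ne j}\frac{(\sqrt{s_i}+\sqrt{s_j})^2}{|s_i-s_j|}\le\frac{(8k)^{k-1}}{(j-1)!\,(k-j)!}.$$
These bounds sum to $(16k)^{k-1}/(k-1)!\le(16e)^k$.

Integrate (\ref{cj}) against $\theta\,\Pi_f(\rmd\theta)$, which has mass at most $1$. Each $\hat\ell(s_j)$ has variance at most $Ckv$, and therefore
$$\E\sup_{s>W}|\tilde\ell(s)-\ell(s)|\le\frac1{Wk^2}+C(16e)^k\sqrt{kv}\le\frac1{Wk^2}+Ce^{5k}\sqrt v.$$
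Together with (\ref{basic}), this proves the first bound. The second follows by taking $W=\sqrt n$ and $k=1$. $\Box$

\subsection{Upper bounds in Theorems \ref{power}, \ref{gauss} and \ref{spectrum}}

\emph{Theorem \ref{gauss}.} Here $\rho(s)=\exp(3\sigma^2s^2/2)$. For (i), apply Theorem \ref{general} with $\rho(W)=n^{\varepsilon/4}\bmu$ and $k=\lfloor(\varepsilon/40)\log n\rfloor$. Then $W\asymp\sqrt{\log(n\bmu)}\le Cn^{(1-\varepsilon)/2}$. The first term of the bound is $O(n^{-1/2+\varepsilon/4})$, which is negligible compared with $1/(Wk^2)$. For (ii), take $k=1$ and let $W$ be a small multiple of $\sqrt n$.

\medskip
Exponents above $1/2$ are obtained by estimating $\ell$ along a ray in the complex plane. Let $\eta\ge0$, $S\ge1$ and $0<\delta\le1/4$. Let $\omega\in(0,\pi/2)$ be such that $\phi$ has no zero on the ray $s=re^{i\omega}$, $r>0$. We use (\ref{ellhat}) with a single set of $m=\lfloor n/4\rfloor$ probes and
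\begin{equation}\label{q}
q(x)=\frac\delta{2x}M(Sx)^{-\delta},\qquad x>0.
\end{equation}

\begin{lem}\label{ray}
Let $V(r)\ge M(r/S)^{2\delta}/n$ be such that $u\mapsto\log V(e^u)$ is $A$-Lipschitz. Suppose that, for all $f\in\F$ and $s=re^{i\omega}$,
$$\E|(1+s)(\hat\ell(s)-\ell(s))|^2\le A\,M(r/S)^{-\delta}V(r).$$
Then for every $0<h<\pi/(2(\pi-\omega))$ there is $C=C(A,\delta,\omega,h)$ such that
$$R_n(\bmu)\le C\int_0^\infty\frac{\min(1,V(y)^h)}{1+y^2}\,\rmd y+2e^{-n/8}.$$
\end{lem}

\noindent\emph{Proof.} Choose $\omega_1\in(\pi/2,\pi)$ with $h=(\omega_1-\pi/2)/(\omega_1-\omega)$. In the sector $|\arg s|\le\omega_1$ we have $|\theta+s|\ge c(\theta+|s|)$. Hence $(1+s)\ell_\psi(s)$ is bounded there, uniformly in $\psi\in\F$.

For a function $\Lambda$ on the ray define
$$\|\Lambda\|_*^2=\int_0^\infty\frac{|(1+re^{i\omega})\Lambda(re^{i\omega})|^2}{V(r)}\,\frac{\rmd r}r.$$
Every $\ell_\psi$ has a finite norm, and $\E\|\hat\ell-\ell\|_*^2\le2A/\delta$. Let $\hat f$ minimize $\|\ell_\psi-\hat\ell\|_*$, up to an additive $1$, over a countable subset of $\F$ that is dense for this norm. Then $\Delta=\|\ell_{\hat f}-\ell\|_*\le2\|\hat\ell-\ell\|_*+1$, so $\E\Delta^2\le C$.

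Let $\chi(s)=(1+s)(\ell_{\hat f}-\ell)(s)$. In the variable $\log s$ the sector $\omega<\arg s<\omega_1$ is a strip, in which $\log|\chi|^2$ is subharmonic and bounded above by a constant. It is therefore at most the Poisson integral of its boundary values \citep[Chapter 4]{Rans}:
$$\log|\chi(iy)|^2\le C+\int_0^\infty\log|\chi(re^{i\omega})|^2\;H(\log(r/y))\,\frac{\rmd r}r,\qquad y>0.$$
The Poisson kernel $H$ is bounded, has exponential tails and has integral $h$.

Write $\log|\chi|^2=\log(|\chi|^2/V)+\log V$. By Jensen's inequality the first term contributes at most $h\log(C\Delta^2)$. By the Lipschitz property the second contributes at most $h\log V(y)+C$. Thus $|\chi(iy)|^2\le C\Delta^{2h}V(y)^h$. Since $h<1$ and $\chi$ is bounded, $\E|\chi(iy)|^2\le C\min(1,V(y)^h)$. Plancherel's formula
$$\|\hat f-f\|^2=\frac1\pi\int_0^\infty\frac{|\chi(iy)|^2}{1+y^2}\,\rmd y$$
completes the proof. $\Box$

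\medskip\noindent\emph{Theorem \ref{power}(i).} By lowering the cap we may assume $\bmu\le n^\gamma$. Let $S=(n\bmu)^{1/(\gamma+1)}\le n$. Choose $h<1$ and $\delta\le1/4$ with
$$h(\gamma+1-2\delta)>1,\qquad h-2\delta\ge1-\varepsilon.$$
The function $\phi$ has countably many zeros in the open right half-plane. We can thus choose a zero-free ray with $\pi/(2(\pi-\omega))>h$.

On this ray $\phi\to1$ as $r\to0$. As $r\to\infty$, dominated convergence gives
$$r^\gamma\phi(re^{i\omega})=e^{i\omega}\int_0^\infty e^{-ue^{i\omega}}r^\gamma F_\eta(u/r)\,\rmd u\longrightarrow a\,\Gamma(\gamma+1)e^{-i\gamma\omega}.$$
Hence $|\phi(re^{i\omega})|\ge c(1+r)^{-\gamma}$.

Next, $F_0(x)\le C\min(x,1)^{\gamma+1}$. Substitute $x=u/r$ in (\ref{var}), and use $\min(u/r,1)\le2(1+u)/(1+r)$ and $M(Su/r)\le M(r/S)M(u)$. This gives
$$\E|(1+s)(\hat\ell(s)-\ell(s))|^2\le\frac Cn\Big(1+\frac{(1+r)^{\gamma+1}}{\bmu}\Big)M(r/S)^\delta.$$
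Lemma \ref{ray} therefore applies with $V(r)=M(r/S)^{2\delta}\{1/n+((1+r)/S)^{\gamma+1}\}$. The range $y\ge S$ contributes at most $C/S$. The range $y\le S$ contributes at most
$$Cn^{-h}S^{2\delta}+CS^{-h(\gamma+1-2\delta)}\int_0^Sy^{-2\delta h}(1+y)^{h(\gamma+1)-2}\,\rmd y\le Cn^{-1+\varepsilon}+C/S.\qquad\Box$$

\medskip\noindent\emph{Theorem \ref{spectrum}.} The case $\kappa=\infty$ follows from Theorem \ref{general}. Let $\kappa<\infty$, write $\alpha=\alpha(\kappa)$, and fix $h\in(1/2,\alpha)$. Choose $\omega<\omega'<\omega_\kappa$ with $\pi/(2(\pi-\omega))>h$. By (\ref{ggc}), $\phi$ has no zero in the right half-plane. For $s=re^{i\omega}$ and $t=r\cos\omega'$,
\begin{align*}
\log\frac{\phi(t)}{|\phi(s)|}&\le\int\log\frac{a+r}{a+t}\,T(\rmd a)\le\int\min\Big(\log\frac1{\cos\omega'},\frac ra\Big)T(\rmd a)\\
&\le T(r)\log\frac1{\cos\omega'}+\int_1^\infty\frac{T(ru)-T(r)}{u^2}\,\rmd u.
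\end{align*}
The third expression is finite and nondecreasing in $r$. The last integral is $o(\log r)$ by dominated convergence. By (\ref{omega}), $\kappa\log(1/\cos\omega')<1/(2\alpha)$, and this also holds for $\kappa=0$. Consequently $\phi(t)/|\phi(s)|\le C(1+r)^{1/(2\alpha)}$.

Take $S=1$ in (\ref{q}). As $\bmu=\infty$, we have $b=F_0$, and (\ref{chernoff}) gives
$$e^{-2x\Re s}b(x)^2\le\phi(t)^2\ell_0(t)^2\,e^{-2rx(\cos\omega-\cos\omega')}.$$
Since $\ell_0(t)\le C/(1+r)$, inequality (\ref{var}) yields
$$\E|(1+s)(\hat\ell(s)-\ell(s))|^2\le Cn^{-1}(1+r)^{1/\alpha}M(r)^\delta.$$
Apply Lemma \ref{ray} with $V(r)=n^{-1}(1+r)^{1/\alpha}M(r)^{2\delta}$, where $\delta$ is so small that $h/\alpha+2\delta h<1$. The integral of $V(y)^h/(1+y^2)$ is then at most $Cn^{-h}$. Letting $h\uparrow\alpha$ proves the upper bound. $\Box$

\subsection{A two-point lower bound}

Let $\theta_0$ be as in (\ref{regular}) when that condition is assumed, and $\theta_0=1/2$ otherwise. Call a signed measure $\nu$ \emph{admissible} if it is carried by $[2,\infty)$, has total variation at most $1/8$, and satisfies $\int\theta^{-1}\nu(\rmd\theta)=0$. Define
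$$g(t)=\int e^{-\theta t}\nu(\rmd\theta),\qquad G(s)=\int\frac{\nu(\rmd\theta)}{\theta+s},$$
$$f_\pm(t)=\Big(1-2\int\frac{|\nu|(\rmd\theta)}\theta\Big)\theta_0e^{-\theta_0t}+2\int e^{-\theta t}|\nu|(\rmd\theta)\pm g(t).$$
Then $f_\pm\in\F$, $\ |g|\le f_+\le3f_-$, and $f_+(t)\ge\theta_0e^{-\theta_0t}/2$. Let $p_\pm$ and $d$ be the convolutions of $f_\pm$ and $g$ with the noise law, and let $F_\pm$ be the distribution functions of $p_\pm$.

\begin{lem}\label{two}
Let $\nu$ be admissible and $c_A=e^{-12A}/4$.
\begin{enumerate}
\item[(a)] If $n\bmu\int d^2/p_+\le A$, then $\Rall(\bmu)\ge c_A\|g\|^2$.
\item[(b)] If $|d|\le\epsilon p_+$ on $[x_0,\infty)$ and $n\epsilon^2+n\bmu F_+(x_0)\le A$, then $R_n(\bmu)\ge c_A\|g\|^2$.
\item[(c)] If $|d|\le\epsilon p_+$ everywhere and $n\epsilon^2\le A$, then $R_n(\infty)\ge c_A\|g\|^2$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} At intensity $\mu$, the law of $Z$ has density $\mu p_\pm e^{-\mu F_\pm}$ and an atom $e^{-\mu}$ at infinity. An integration by parts shows that the Kullback--Leibler divergence of the two laws is
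\begin{equation}\label{KL}
\mu\int e^{-\mu F_+}\Big(p_+\log\frac{p_+}{p_-}-p_++p_-\Big)\le12\int\frac{d^2}{p_+^2}\ \mu p_+e^{-\mu F_+}.
\end{equation}
Here we bounded the bracket by $(p_+-p_-)^2/p_-$. If all photons are observed, the arrival times form a Poisson process, and the same formula holds without the factor $e^{-\mu F_+}$.

Now $|d|\le p_+$ and $\int\mu p_+e^{-\mu F_+}\le1$. In each of the three cases the divergence per pulse is thus at most $12A/n$, whatever the allowed intensity. By the chain rule, the divergence for any sequential experiment is at most $12A$. Since $\|f_+-f_-\|=2\|g\|$, Theorem 2.2(iii) of \citet{Tsy} gives the claims. $\Box$

\medskip
The function $g(t)=(e^{-2t}-2e^{-4t})/(24\sqrt n)$ comes from an admissible measure and satisfies $|g|\le Cn^{-1/2}f_+$. This inequality is preserved by convolution. Hence, for every noise law,
\begin{equation}\label{param}
R_n(\bmu)\ge R_n(\infty)\ge c/n.
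\end{equation}

\subsection{Proof of Theorem \ref{power}(ii) and (iii)}

By (\ref{onset}), for every admissible $\nu$,
\begin{equation}\label{plow}
p_+(x)\ge ce^{-\theta_0x}F_\eta(x)\ge c\min(x,1)^\gamma e^{-\theta_0x},\qquad x>0.
\end{equation}

(ii) Let $\bmu$ be finite, $k=\lceil\gamma\rceil$ and $S=(n\bmu)^{1/(\gamma+1)}$. Choose $g_1(t)=\sum_{i=2}^{k+2}a_ie^{-it}$ with $\sum|a_i|=1/8$ and $\int_0^\infty t^jg_1(t)\,\rmd t=0$ for $0\le j<k$. Then $g(t)=g_1(St)$ comes from an admissible measure, $\|g\|^2=c/S$, and $|g(t)|\le e^{-2St}$.

For $x\le1/S$ we have $|d(x)|\le F_\eta(x)\le Cx^\gamma$. For $x>1/S$, let $\tau_x$ be the Taylor polynomial of degree $k-1$ of $t\mapsto f_\eta(x-t)$ at $t=0$. As $g$ is orthogonal to $\tau_x$,
$$d(x)=\int_0^{x/2}g(t)\{f_\eta(x-t)-\tau_x(t)\}\,\rmd t+\int_{x/2}^xg(t)f_\eta(x-t)\,\rmd t-\int_{x/2}^\infty g(t)\tau_x(t)\,\rmd t.$$
By (\ref{regular}), the first term is bounded by $CS^{-k-1}x^{\gamma-1-k}e^{-\theta_0x}$. For $t\ge x/2$ we have $|\tau_x(t)|\le Cx^{\gamma-1}(t/x)^k$, so each of the other two terms is bounded by $Cx^\gamma e^{-Sx}$. Since $e^{-Sx}\le C(Sx)^{-k-1}e^{-\theta_0x}$, the first bound holds for $|d(x)|$ itself. With (\ref{plow}) and $2k+1>\gamma$,
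$$\int\frac{d^2}{p_+}\le C\int_0^{1/S}x^\gamma\,\rmd x+CS^{-2k-2}\Big(1+\int_{1/S}^1x^{\gamma-2-2k}\,\rmd x\Big)\le CS^{-\gamma-1}=\frac C{n\bmu}.$$
Lemma \ref{two}(a) gives $\Rall(\bmu)\ge c/S$. The remaining assertions follow from (i) and (\ref{param}).

(iii) If the common intensity $\mu$ is at most $n^\varepsilon$, apply (ii) with $\bmu=n^\varepsilon$. Otherwise fix an integer $k\ge(\gamma+1)/(2\varepsilon)$. Choose $g(t)=\sum_{i=2}^{k+3}a_ie^{-it}$ with $\sum|a_i|=1/8$, $\int g=0$, and $g^{(j)}(0)=0$ for $0\le j<k$. Then $|g(t)|\le C\min(t,1)^kf_+(t)$. As $\eta\ge0$, it follows that $|d(x)|\le C\min(x,1)^kp_+(x)$.

Under $f_+$, (\ref{plow}) gives $\PP(Z>x)\le\exp(-c\mu x^{\gamma+1})$ for $0\le x\le1$. The divergence (\ref{KL}) is therefore at most
$$C\,\E\min(Z,1)^{2k}\le C\mu^{-2k/(\gamma+1)}\le C/n.$$
Since $g$ is fixed, the two-point argument shows that the risk is bounded below by a positive constant. $\Box$

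\subsection{Lower bound in Theorem \ref{spectrum}}

We use perturbations that oscillate on a logarithmic scale, in the spirit of the Mellin analysis of \citet{MP}. For $S,\lambda\ge2$ and $s\notin(-\infty,-S]$, let $z=1+s/S$, $\zeta=\log z$ and
\begin{equation}\label{G}
G(s)=\frac{c_0e^{-\pi\lambda}}S\ \frac{\sin(\lambda\zeta)}{\cosh^8(\zeta/4)}.
\end{equation}

\begin{lem}\label{osc}
For a small numerical constant $c_0$, the function (\ref{G}) is the transform of an admissible measure carried by $[S,\infty)$. With numerical constants,
$$|G(s)|\le\frac CS\,e^{-\pi\lambda+\lambda|\arg z|}M(|z|)^{-2},\qquad\|g\|^2\ge\frac{c\,e^{-\pi\lambda}}{S\lambda^3}.$$
\end{lem}

\noindent\emph{Proof.} For $|\Im\zeta|\le\pi$ we have $|\cosh(\zeta/4)|^8\asymp M(|z|)^2$, which gives the first bound with a constant proportional to $c_0$. The function $G$ is analytic off the cut, real on $(-S,\infty)$, and tends to zero at $-S$ and at infinity. By Cauchy's formula it is the transform of
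$$\nu(\rmd\theta)=-\pi^{-1}\,\Im G(-\theta+i0)\,\rmd\theta,\qquad\theta>S.$$
The first bound shows that $\nu$ has total variation at most $Cc_0$. Also $\int\theta^{-1}\rmd\nu=G(0)=0$, so $\nu$ is admissible for small $c_0$.

If $s=iy$ with $\lambda S\le y\le2\lambda S$, then $|z|\asymp\lambda$ and $\arg z\ge\pi/2-1/\lambda$. Thus $|\sin(\lambda\zeta)|\ge\sinh(\pi\lambda/2-1)$ and $|G(iy)|\ge ce^{-\pi\lambda/2}S^{-1}\lambda^{-2}$. Plancherel's formula gives the second bound. $\Box$

\medskip
Suppose first that the noise is gamma with shape $\beta\ge1$ and rate $S$, so that $\phi(s)=z^{-\beta}$. Invert the Laplace transform $G(s)z^{-\beta}$ of $d$ along the line $\Re z=\tau>0$. On this line $|z|=\tau/\cos(\arg z)$, and the integral of $M(|z|)^{-2}$ is at most $4$. Hence, for $x>0$,
$$|d(x)|\le CB\,e^{Sx(\tau-1)}\tau^{-\beta},\qquad B=e^{-\pi\lambda}\max_{0\le\vartheta<\pi/2}e^{\lambda\vartheta}\cos^\beta\vartheta.$$
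On the other hand, as $\theta_0\le S$,
$$p_+(x)\ge c\int_0^xe^{-\theta_0(x-y)}\frac{S^\beta y^{\beta-1}e^{-Sy}}{\Gamma(\beta)}\,\rmd y\ge c\,\frac{(Sx)^\beta e^{-Sx}}{\Gamma(\beta+1)}.$$
The choice $\tau=\beta/(Sx)$ and Stirling's formula give
\begin{equation}\label{ratio}
|d|\le CB\sqrt\beta\;p_+\quad\text{everywhere}.
\end{equation}

Now let the noise satisfy (\ref{ggc}), and let $\beta\le T(S)$. The L\'evy density of the noise is $x^{-1}\int e^{-ax}T(\rmd a)$, which is at least $\beta e^{-Sx}/x$. The noise is therefore the sum of the gamma variable above and an independent remainder. Convolution with the law of the remainder preserves (\ref{ratio}).

If $\kappa=0$, the lower bound is (\ref{param}). Otherwise fix $0<\kappa'<\kappa$, write $\omega=\omega_{\kappa'}$, and put
$$\beta=\kappa'\log S,\qquad\lambda=\beta\tan\omega.$$
Determine $S$ by the equation $\pi\lambda+\log S=\alpha(\kappa')\log(n\log n)$. Then $\beta$, $\lambda$ and $\log S$ are of order $\log n$, and $\beta\le T(S)$ for large $n$. The maximum in $B$ is attained at $\vartheta=\omega$. By (\ref{omega}),
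$$-\log B=(\pi-\omega)\lambda+\beta\log\frac1{\cos\omega}=\frac{\pi-\omega}\pi(\pi\lambda+\log S)=\frac12\log(n\log n).$$
Thus (\ref{ratio}) reads $|d|\le Cn^{-1/2}p_+$. Lemmas \ref{two}(c) and \ref{osc} give
$$R_n(\infty)\ge c\,(n\log n)^{-\alpha(\kappa')}(\log n)^{-3}.$$
Letting $\kappa'\uparrow\kappa$ completes the proof. $\Box$

\subsection{Lower bounds in Theorem \ref{gauss}}

For an admissible $\nu$ and $u\ge-1$, put $I(u)=\int|G(u+iy)|e^{-\sigma^2y^2/2}\,\rmd y$. Laplace inversion along $\Re s=u$ gives
$$|d(x)|\le e^{\sigma^2u^2/2+ux}I(u).$$
For $x\le0$ take $u=-x/\sigma^2$, and note that
$$p_+(x)\ge c\int_0^1e^{-(x-t)^2/(2\sigma^2)}\,\rmd t\ge c\,e^{-x^2/(2\sigma^2)}/(1+u).$$
For $x>0$ take $u=-1$, and note that $p_+(x)\ge ce^{-x}$. For every $U\in[0,\infty]$ we obtain
\begin{equation}\label{gratio}
\sup_{x\ge-\sigma^2U}\frac{|d(x)|}{p_+(x)}\le C\sup_{-1\le u\le U}(2+u)I(u).
\end{equation}

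\medskip\noindent\emph{Part (ii).} Take (\ref{G}) with $S=\lambda=(\log n)/(2\pi)$. For $s=u+iy$ with $u\ge-1$, we have $\lambda|\arg z|\le2|y|$ and $M(|z|)^{-2}\le1/|z|\le\lambda/(\lambda+u)$. By Lemma \ref{osc},
$$|G(u+iy)|\le\frac{Ce^{2|y|}}{\sqrt n\,(\lambda+u)}.$$
Hence (\ref{gratio}) with $U=\infty$ gives $|d|\le Cn^{-1/2}p_+$ everywhere. Lemmas \ref{two}(c) and \ref{osc} yield $R_n(\infty)\ge cn^{-1/2}(\log n)^{-4}$.

\medskip\noindent\emph{Parts (i) and (iii).} We use the duality between polynomial approximation and moment matching, as in \citet{LNS}. Let $k\ge1$ be an integer, $a=16k^2$ and $\psi(w)=w/(1+aw)$ on $[0,1]$.

No polynomial $P$ of degree at most $k$ with $P(0)=0$ lies within $1/(4a)$ of $\psi$ in the uniform norm. Indeed, such a polynomial would be bounded by $5/(4a)$. Markov's inequality for derivatives would give
$$P(1/a)\le\frac{2k^2}a\cdot\frac5{4a}=\frac5{32a},$$
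which is incompatible with $\psi(1/a)=1/(2a)$.

By the Hahn--Banach theorem there is a signed measure $\nu_1$ of total variation at most $1/8$ that annihilates $w,\dots,w^k$ and satisfies $\int\psi\,\rmd\nu_1\ge1/(32a)$. All these functions vanish at $0$, so we may take $\nu_1$ on $(0,1]$.

Let $U=\max\{1,\sqrt{2\log(n\bmu)}/\sigma\}$ and $S=4U$. The image $\nu$ of $\nu_1$ under $w\mapsto S/w$ is admissible, and
$$G(s)=\int\frac{w}{S+sw}\,\nu_1(\rmd w).$$
Expansion in a geometric series gives $|G(s)|\le2^{-k}/S$ for $|s|\le S/2$. Moreover $|G(s)|\le1/S$ whenever $\Re s\ge-1$. Splitting the integral $I(u)$ at $|y|=U$, we find
$$\sup_{-1\le u\le U}(2+u)I(u)\le C\big(2^{-k}+1/(n\bmu)\big).$$
Also $F_+(-\sigma^2U)\le e^{-\sigma^2U^2/2}\le1/(n\bmu)$. Finally, the Cauchy--Schwarz inequality against $e^{-aSt}$ gives
$$\|g\|^2\ge2aS\,G(aS)^2\ge\frac c{aS}\asymp\frac1{k^2\sqrt{\log(n\bmu)}}.$$

With $k=\lceil\log n\rceil$, inequality (\ref{gratio}) and Lemma \ref{two}(b) prove the lower bound in (i). With $k=\lceil\log(n\bmu)\rceil$, the same estimates give $\int d^2/p_+\le C/(n\bmu)$, and Lemma \ref{two}(a) proves (iii). $\Box$

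\begin{thebibliography}{99}

\bibitem[Abramovich et~al.(2013)]{APR}
Abramovich, F., Pensky, M., and Rozenholc, Y. (2013), ``Laplace deconvolution with noisy observations,'' \emph{Electronic Journal of Statistics}, 7, 1094--1128.

\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987), \emph{Regular Variation}, Cambridge University Press.

\bibitem[Bondesson(1992)]{Bond}
Bondesson, L. (1992), \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}, Springer, New York.

\bibitem[Borwein and Erd\'elyi(1995)]{BE}
Borwein, P. and Erd\'elyi, T. (1995), \emph{Polynomials and Polynomial Inequalities}, Springer, New York.

\bibitem[Brown and Grabovsky(2024)]{BG}
Brown, H.~J. and Grabovsky, Y. (2024), ``On feasibility of extrapolation of completely monotone functions,'' arXiv:2401.15178.

\bibitem[Comte and Rebafka(2010)]{CR}
Comte, F. and Rebafka, T. (2010), ``Adaptive density estimation in the pile-up model involving measurement errors,'' arXiv:1011.0592.

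\bibitem[Fan(1991)]{Fan}
Fan, J. (1991), ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Annals of Statistics}, 19, 1257--1272.

\bibitem[Gupta et~al.(2019)]{Gupta}
Gupta, A., Ingle, A., Velten, A., and Gupta, M. (2019), ``Photon-flooded single-photon 3D cameras,'' in \emph{Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition}.

\bibitem[Jewell(1982)]{Jewell}
Jewell, N.~P. (1982), ``Mixtures of exponential distributions,'' \emph{Annals of Statistics}, 10, 479--484.

\bibitem[Jorgensen and Johnson(2026a)]{JJa}
Jorgensen, F.~J.~N. and Johnson, S.~G. (2026a), ``Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar,'' arXiv:2605.23210.

\bibitem[Jorgensen and Johnson(2026b)]{JJb}
Jorgensen, F.~J.~N. and Johnson, S.~G. (2026b), ``Optimal gating for dead-time-constrained single-photon detectors,'' arXiv:2610.17421.

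\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.

\bibitem[McWhirter and Pike(1978)]{MP}
McWhirter, J.~G. and Pike, E.~R. (1978), ``On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind,'' \emph{Journal of Physics A}, 11, 1729--1745.

\bibitem[O'Connor and Phillips(1984)]{OCP}
O'Connor, D.~V. and Phillips, D. (1984), \emph{Time-Correlated Single Photon Counting}, Academic Press, London.

\bibitem[Post and Schiff(1950)]{PS}
Post, R.~F. and Schiff, L.~I. (1950), ``Statistical limitations on the resolving time of a scintillation counter,'' \emph{Physical Review}, 80, 1113.

\bibitem[Ransford(1995)]{Rans}
Ransford, T. (1995), \emph{Potential Theory in the Complex Plane}, Cambridge University Press.

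\bibitem[Rebafka et~al.(2011)]{RRS}
Rebafka, T., Roueff, F., and Souloumiac, A. (2011), ``Information bounds and MCMC parameter estimation for the pile-up model,'' \emph{Journal of Statistical Planning and Inference}, 141, 1--16.

\bibitem[Rhee and Glynn(2015)]{RG}
Rhee, C.-H. and Glynn, P.~W. (2015), ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, 63, 1026--1043.

\bibitem[Thorin(1977)]{Thorin}
Thorin, O. (1977), ``On the infinite divisibility of the lognormal distribution,'' \emph{Scandinavian Actuarial Journal}, 1977, 121--148.

\bibitem[Trefethen(2013)]{Tref}
Trefethen, L.~N. (2013), \emph{Approximation Theory and Approximation Practice}, SIAM, Philadelphia.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A.~B. (2009), \emph{Introduction to Nonparametric Estimation}, Springer, New York.

\end{thebibliography}

\end{document}
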